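# Combinatorial Reinforcement Learning with Arbitrary Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which an agent offers an assortment, a user picks one item, and that item determines the reward and the next state. Existing regret guarantees treat one preference model at a time, such as the linear multinomial logit (MNL) model. We give a single reduction that works for every class of preference models. It turns any algorithm with regret $R$ for the one-step assortment bandit into an algorithm with regret $\tilde O(d^3H^4(R+\sqrt{K\log\mathcal N}))$ over $K$ episodes of length $H$. Here $d$ and $\mathcal N$ are the generalized eluder dimension and the covering number of the class of item values. The bandit algorithm is a black box, and initial states may be adversarial. Hence, for every $\alpha\in[1/2,1)$, a class of preference models admits regret $\tilde O(K^\alpha)$ in the long-term problem if and only if it does so in the one-step problem. We also show that the factor multiplying $R$ must be at least of order $dH$, up to logarithms.

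## 1 Introduction

A recommender system chooses what a user is shown, but the user chooses what to consume, and that choice shapes the user's future state. Ie et al. (2019) modeled this by splitting the value of an assortment into choice probabilities and long-term item values. Lee and Oh (2025) developed the model as *combinatorial reinforcement learning (RL) with preference feedback* and gave its first regret bound. They allow general function approximation for item values, but require an MNL user with linear utilities.

Many other descriptions of users are in use, including nested and mixed logits, neural utilities, and models with position effects. This raises a basic question:

> *For which classes of preference models can long-term value be learned with small regret?*

It is clearly necessary that the one-step problem with known item values be learnable. We prove that this is also sufficient, with the same rate in $K$ down to $\sqrt K$.

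There are three challenges.

**(1) State values cannot be computed.** A no-regret bandit algorithm need not provide a confidence set, or any estimate of the preference model. We can only sample the value of the current state, for the item values handed to the bandit at that moment. This rules out value iteration on stored states.

**(2) Regression targets move.** Treating their movement as corruption loses a factor $d$ at each step. Restarting a regression whenever its target moves multiplies the number of restarts at each step. Both approaches give bounds exponential in $H$.

**(3) Old data cannot be collected again**, because an adversary picks the initial states.

**Technical novelties.** For (1), we keep a frozen *snapshot* of the optimistic item values and occasionally hand it to the bandit. This yields samples of a fixed target, with total corruption equal to the bandit's regret. For (2), we replace the snapshot when a randomized test shows that its value exceeds that of the current estimate. The key fact (Lemma B.1) is that a decreasing sequence of Bellman backups can make only a few significant drops. The number of replacements therefore does not compound over the steps. For (3), the test uses only incoming users, and a second, coarse regression bounds the regret of acting on an old snapshot.

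Our contributions are as follows.

- **A universal reduction.** Our algorithm, LiftQ, lifts any one-step algorithm to the long-term problem with polynomial overhead (Theorem 5.1). This characterizes the learnable classes of preference models (Corollary 5.2).
- **Guarantees beyond linear MNL.** We obtain $\sqrt K$ regret for every finite or Lipschitz-parametrized class. For MNL users with an arbitrary class of bounded attraction functions, the regret is polynomial in the number of items and the assortment size (Corollary 5.3).
- **A lower bound.** In the bound of Lee and Oh (2025), the leading costs of preferences and dynamics add. In general they must multiply, even when the dynamics are known (Theorem 5.4).

## 2 Related Work

**Combinatorial RL.** The closest work is Lee and Oh (2025). Du et al. (2024) analyze tabular RL with a cascade user. Both construct optimistic estimates of the preference model from its specific form.

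**Assortment bandits.** Lee and Oh (2024) give nearly optimal regret for linear MNL bandits. For rich classes, algorithms such as those of Foster and Rakhlin (2020) and Zhang and Luo (2024) explore by randomization. They do not supply the upper confidence bounds that the RL analyses above need.

**Bandit algorithms inside RL.** V-learning (Bai et al., 2020) runs a bandit at each state of a tabular model. Its extensions to function approximation (Wang et al., 2023; Cui et al., 2023) replay old policies from a fixed start. Policy-search methods (Bagnell et al., 2003; Agarwal et al., 2020) and the target-network Q-learning of Zanette and Wainwright (2022) also rely on repeatable state distributions. The reduction of Wang et al. requires a guarantee at every state, whereas ours needs only expected regret on the contexts that occur. The framework of Foster et al. (2021) covers general model classes, but relies on estimating the model.

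## 3 Problem Setting

### 3.1 Combinatorial MDPs with Preference Feedback

Let $\mathcal S$ be a state space, $\mathcal I$ a finite set of items containing an outside option $a_0$, and $\mathcal A$ a finite set of assortments, which may be ordered. Each state $s$ has a known context $x(s)\in\mathcal X$. All functions are assumed measurable.

In episode $k\in[K]$, an adaptive adversary picks $s_1^k$. At step $h\in[H]$:

1. The agent offers $A_h^k\in\mathcal A$.
2. The user picks $a_h^k\sim\mathcal P_h(\cdot\mid x(s_h^k),A_h^k)$. We write $z_h^k=(s_h^k,a_h^k)$.
3. The agent observes $a_h^k$, the next state $s_{h+1}^k\sim\mathbb P_h(\cdot\mid z_h^k)$, and the reward $r_h^k=r_h(z_h^k,s_{h+1}^k)$.

Rewards are nonnegative and sum to at most 1 along any trajectory. The agent does not know $\mathcal P_h$, $\mathbb P_h$ or $r_h$. Define

$$\mathbb P_hV(z)=\mathbb E[V(s')\mid z],\qquad \mathcal T_hV(z)=\mathbb E[r_h(z,s')+V(s')\mid z],$$

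$$\mathcal V_hf(s)=\max_{A\in\mathcal A}\sum_a\mathcal P_h(a\mid x(s),A)f(s,a).$$

All three operators are monotone. The optimal item values and state values lie in $[0,1]$ and satisfy $\bar Q_h^\star=\mathcal T_hV_{h+1}^\star$ and $V_h^\star=\mathcal V_h\bar Q_h^\star$, with $V_{H+1}^\star=0$. The regret is

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big).$$

### 3.2 General Preference Models

Let $\mathcal C$ be any class of kernels $p(\cdot\mid x,A)$ on $\mathcal I$. The *one-step problem* for $\mathcal C$ has $K$ rounds and an unknown $p\in\mathcal C$. In round $t$, an adaptive adversary reveals a context $x_t$ and item values $v_t\in[0,1]^{\mathcal I}$. The learner offers $A_t$ and observes $a_t\sim p(\cdot\mid x_t,A_t)$. Its *gap* is

$$\gamma_t=\max_A\langle p(\cdot\mid x_t,A),v_t\rangle-\langle p(\cdot\mid x_t,A_t),v_t\rangle\in[0,1].$$

**Assumption 3.1 (One-step algorithm).** Each $\mathcal P_h$ lies in $\mathcal C$. We are given an algorithm $\mathsf B$ and a number $R$ such that $\mathbb E\sum_{t\le K}\gamma_t\le R$ for every $p\in\mathcal C$ and every adversary.

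### 3.3 Function Approximation for Item Values

The agent is given classes $\mathcal F_h$ of bounded functions on $\mathcal S\times\mathcal I$, compact in the sup norm. Each has a $1/K$-cover of size at most $\mathcal N$.

**Assumption 3.2 (Completeness).** $\mathcal T_hV\in\mathcal F_h$ for every $h$ and every $V:\mathcal S\to[0,1]$.

This is the first-moment part of the assumption of Lee and Oh (2025). We do not need its second-moment part. Realizability alone would not suffice, even in ordinary RL (Weisz et al., 2021).

For a weighted sample $Z=((z_i,w_i))_i$, let

$$\|\Delta\|_Z^2=\sum_iw_i\Delta(z_i)^2,\qquad D_Z(z)=\sup_{\Delta\in\mathcal F-\mathcal F}\frac{|\Delta(z)|}{\sqrt{1+\|\Delta\|_Z^2}}.$$

**Definition 3.3 (Generalized eluder dimension; Agarwal et al., 2023).** Let $d\ge1$ be such that, for each $\mathcal F=\mathcal F_h$ and each weighted sample of size at most $K$ with weights in $(0,K]$,

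$$\sum_i\min\{1,\,w_iD_{Z_{i-1}}(z_i)^2\}\le d,$$

where $Z_{i-1}$ consists of the first $i-1$ points.

## 4 Algorithm

We use the following parameters, whose constants are not optimized:

$$\delta=\frac1{14K^2H^2},\qquad \ell=\lceil\log_2(1/\delta)\rceil,\qquad \iota=\log(\ell^2\mathcal N/\delta),\qquad q=\frac1{2H},$$

$$C=7\ell\big(R+\sqrt{K\iota}\big),\qquad \zeta=100\,dC/q,\qquad \Lambda=12600\,d\ell H^2\zeta .$$

**Step 1. Boosting the bandit.** We first build a high-probability version $\mathsf B^+$ of $\mathsf B$, by elimination in the spirit of Pacchiano et al. (2020). It starts with $\ell$ independent live copies of $\mathsf B$ and gives each round to a uniformly random live copy. The score of a copy is the sum of $v_t(a_t)$ over its rounds. After each round, $\mathsf B^+$ removes every copy whose score trails the best live score by more than $2R+\sqrt{8K\iota}$.

**Step 2. Robust regression with few updates.** The estimator $\mathrm{Est}(\mathcal F,\beta)$ has a corruption budget $\beta\ge\sqrt{K\iota}$. It combines uncertainty weighting (He et al., 2022; Ye et al., 2023) with a lazy update rule as in Zhao et al. (2023). Let $Z$ be the sample held at its last *refresh*, initially empty. It publishes

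$$U=\hat u+b,\qquad \hat u\in\arg\min_{u\in\mathcal F}\sum_{i\in Z}w_i(u(z_i)-y_i)^2,\qquad b=13\sqrt\iota\,D_Z .$$

A new observation $(z_t,y_t)$ receives the weight $w_t=\min\{1,\sqrt\iota/(\beta D_Z(z_t))\}$. The estimator refreshes once the sum of $w_tD_Z(z_t)^2$ since the last refresh reaches 1.

**Step 3. Estimates and snapshots.** Step $h$ keeps a decreasing estimate $f_h$ of $\bar Q_h^\star$ and a snapshot $g_h\ge f_h$. Its bandit receives $g_h$ with probability $q$, and $f_h$ otherwise. Snapshot rounds train a *fine* estimator at step $h-1$, with target $\mathcal T_{h-1}\mathcal V_hg_h$. This estimator restarts when the snapshot is replaced.

**Step 4. Testing the snapshot.** A statistic $S_h$ estimates the sum of $\mathcal V_hg_h-\mathcal V_hf_h$ over the visited states. The snapshot is replaced when $S_h$ reaches $\zeta$.

**Step 5. Keeping the snapshot safe.** A snapshot can have nearly the right value and still favor a bad item. We therefore also run a *coarse* estimator of $\bar Q_h^\star$, which has a large budget and never restarts. The snapshot is always kept below its output.

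**Algorithm 1: LiftQ**

For each $h$, let $\mathsf B_h$ be a fresh instance of $\mathsf B^+$. Set $\mathrm{Fine}_h=\mathrm{Est}(\mathcal F_h,C)$, $\mathrm{Coarse}_h=\mathrm{Est}(\mathcal F_h,\Lambda)$, $f_h\equiv1$ and $S_h=0$. In each episode $k$:

1. For $h=H,\dots,1$:
   - Set $f_h\leftarrow\max\{0,\min\{f_h,\,U(\mathrm{Fine}_h),\,U(\mathrm{Coarse}_h)\}\}$.
   - Check whether $k=1$, or $\mathrm{Coarse}_h$ refreshed in episode $k-1$, or both $h\ge2$ and $S_h\ge\zeta$. If so, set $g_h\leftarrow f_h$ and $S_h\leftarrow0$, and restart $\mathrm{Fine}_{h-1}$ when $h\ge2$.
2. For $h=1,\dots,H$:
   - Observe $s_h$ and draw $I_h\sim\mathrm{Bernoulli}(q)$. Let $v_h=g_h$ if $I_h=1$, and $v_h=f_h$ otherwise.
   - Offer the assortment that $\mathsf B_h$ selects for $(x(s_h),v_h(s_h,\cdot))$. Observe $a_h$ and $r_h$, and return $a_h$ to $\mathsf B_h$.
   - Set $Y_h=v_h(z_h)$, $\rho_h=\frac{I_h}q-\frac{1-I_h}{1-q}$ and $S_h\leftarrow S_h+\rho_hY_h$.
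3. Draw $I_{H+1}\sim\mathrm{Bernoulli}(q)$ and set $Y_{H+1}=0$. For each $h$, give $(z_h,\,r_h+Y_{h+1})$ to $\mathrm{Coarse}_h$, and also to $\mathrm{Fine}_h$ if $I_{h+1}=1$.

## 5 Main Results

### 5.1 Regret for Arbitrary Preference Models

**Theorem 5.1 (Regret upper bound of LiftQ).** Under Assumptions 3.1 and 3.2,

$$\mathrm{Regret}(K)=O\Big(d^3H^4\log^2(2KH)\,\Big(R+\sqrt{K\log(2KH\mathcal N)}\Big)\Big).$$

**Corollary 5.2 (Characterization).** For any class $\mathcal C$ and any $\alpha\in[1/2,1)$, the following are equivalent.

- (a) The one-step problem for $\mathcal C$ has minimax regret $\tilde O(K^\alpha)$.
- (b) For every horizon, state space and context map, and all classes $\mathcal F_h$ with $d$ and $\log\mathcal N$ polylogarithmic in $K$, the minimax regret is $\tilde O(K^\alpha)$ over the MDPs that satisfy Assumption 3.2 and have preference models in $\mathcal C$.

**Discussion of Theorem 5.1.** The proof is in Appendices A–C. The preference model, the number of items and the number of assortments enter only through $R$. Since $R$ may be linear in $K$, the theorem also covers approximate assortment optimization and misspecified bandits. An error of $\varepsilon$ per round costs $\tilde O(d^3H^4\varepsilon K)$.

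In a linear MDP with features $\psi$ of dimension $d_{\rm lin}$ (Jin et al., 2020), take $\mathcal F_h=\{\psi^\top\omega:\|\omega\|_2\le2\sqrt{d_{\rm lin}}\}$. Then both $d$ and $\log\mathcal N$ are $\tilde O(d_{\rm lin})$. Each regression is a convex quadratic program over a ball, and $D_Z(z)$ is the value of a second-order cone program. LiftQ thus uses polynomially many convex programs and one call to $\mathsf B$ per step. It never searches over assortments itself.

### 5.2 Technical Comparisons to Related Work

**Comparison to Lee and Oh (2025).** Theorem 5.1 removes the MNL form, linear utilities, second-moment completeness and the bonus oracle. For linear MNL users and large $K$, their specialized bound has much better dependence on $d$ and $H$.

**Ideas used in the analysis.** Losing only a factor $1+O(1/H)$ per step is a device from Jin et al. (2018). Zhang et al. (2024) use the bounded variation of monotone value functions in linear MDPs, along the horizon. Lemma B.1 is a relative version of that idea, taken along the episodes and valid under an eluder condition.

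### 5.3 Preference Models beyond Linear MNL

**Corollary 5.3.** Theorem 5.1 holds with the following values of $R$.

- (a) For any finite class $\mathcal C$: $R=O\big(\sqrt{|\mathcal A|K\log(2K|\mathcal C|)}\big)$.
- (b) Suppose there are $N$ items besides $a_0$, and each assortment contains at most $M$ of them. Let $\mathcal C$ consist of the MNL models in which $a_0$ has attraction 1 and the other items have attractions $w(x)\in[0,1]^N$, where $w$ ranges over any finite class $\mathcal G$ with $|\mathcal G|\ge2$. Then $R=10(M+1)\sqrt{MNK\log|\mathcal G|}$.

An infinite class may be replaced by a $K^{-2}$-net in total variation, uniformly over $(x,A)$, at the cost of adding 3 to $R$.

Part (a) covers Lipschitz parametrizations of nested logit, mixed logit, probit and neural choice models. It is polynomial in $N$ when $M$ is constant.

Part (b) is polynomial in both $N$ and $M$, and places no eluder condition on the utilities. For attractions $\exp(\phi^\top\theta-B)$ with $\|\phi\|\le1$ and $\|\theta\|\le B$, it depends only logarithmically on $B$. In contrast, the curvature term $1/\kappa$ of Lee and Oh (2025) is exponential in $B$. One-step bounds of type (b) are due to Zhang and Luo (2024). We include a short proof because we need a nonzero value for the outside option.

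### 5.4 Lower Bound

**Theorem 5.4 (Regret lower bound).** Let $H\ge4$ be even, and let $J\ge1$ and $n\ge\max\{J,48\}$ be integers. There is a class $\mathcal C$ whose one-step regret is at most $R=n$ for any number of rounds, and an MDP with $J+2$ states, known deterministic transitions, known rewards and a fixed initial state, with the following property. For $K\ge JHn/24$, every algorithm has

$$\mathrm{Regret}(K)\ge JHR/192$$

for some choice of $\mathcal P_1,\dots,\mathcal P_H\in\mathcal C$.

**Discussion of Theorem 5.4.** The proof is in Appendix E. In this instance $d$ and $\log\mathcal N$ are $O(J\log K)$. At $K\approx JHn$, any term $\mathrm{poly}(d,H)\sqrt K$ is negligible once $n$ is polynomially large. So the factor multiplying $R$ in Theorem 5.1 cannot be reduced below $\tilde\Omega(dH)$, even by an algorithm tailored to $\mathcal C$.

## 6 Conclusion

Under completeness and bounded eluder dimension of the item values, long-term assortment selection is learnable for exactly the preference models for which one-step selection is learnable. The overhead lies between $dH$ and $d^3H^4$, up to logarithms. We have not determined its exact order.

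---

# Appendix

## A Guarantees for the Subroutines

**Lemma A.1 (Boosting).** Against any adversary, the total gap of $\mathsf B^+$ is at most $C$ with probability at least $1-2\delta$.

*Proof.* Let $\sigma_i$ and $\Gamma_i$ be the running score and total gap of copy $i$, and let $\lambda=\sqrt{8K\iota}$.

*Some copy is good.* For a transcript $\omega$ of one copy, let $\varphi(\omega)$ be the supremum, over adversaries continuing from $\omega$, of the probability that the copy's total gap exceeds $2R$ within $K$ rounds. Markov's inequality gives $\varphi(\emptyset)\le1/2$. Each round extends exactly one transcript, and a copy's next assortment depends only on its own transcript and input. Hence $\prod_i\varphi(\omega_i)$ is a supermartingale. It equals 1 if all copies exceed $2R$. So with probability at least $1-2^{-\ell}\ge1-\delta$, some copy $i^\star$ has $\Gamma_{i^\star}\le2R$ throughout.

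*Scores track gaps.* The variable $v_t(a_t)+\gamma_t\in[0,2]$ has the same conditional mean whichever copy plays. While $i$ and $j$ are both live, $(\sigma_i+\Gamma_i)-(\sigma_j+\Gamma_j)$ is therefore a martingale with increments in $[-2,2]$. By the maximal Azuma inequality and a union bound, all these martingales stay in $[-\lambda,\lambda]$ with probability at least $1-\delta$.

On both events, every live $j$ has $\sigma_j\le\sigma_{i^\star}+2R+\lambda$, so $i^\star$ is never removed. A copy $j$ that survives a round then satisfies

$$\Gamma_j\le\sigma_{i^\star}-\sigma_j+\Gamma_{i^\star}+\lambda\le4R+2\lambda.$$

The total gap is thus at most $\ell(4R+2\lambda+1)\le C$. ∎

**Lemma A.2 (Estimator).** Suppose $\mathrm{Est}(\mathcal F,\beta)$ receives at most $K$ observations $y_t=u(z_t)+\xi_t+c_t$. Here $u\in\mathcal F$ is fixed at the start and the $c_t$ are arbitrary. Given the past and $z_t$, the noise $\xi_t$ has mean zero and lies in an interval of length 4. Let $b_t$ be the bonus published when $z_t$ arrives.

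- (i) There are at most $2d$ refreshes.
- (ii) $\sum_t\min\{1,2b_t(z_t)\}\le90d\beta$.
- (iii) With probability at least $1-\delta$, we have $u\le U\le u+2b$ everywhere, as long as the observations received satisfy $\sum|c_t|\le\beta$.

*Proof.* Let $D_t$ be the function $D_Z$ in use when $z_t$ arrives, and let $\chi_t=w_tD_t(z_t)^2$.

(i) The values $\chi_i$ recorded after the last refresh and before $t$ sum to less than 1. By the definition of $D_Z$, every $\Delta\in\mathcal F-\mathcal F$ therefore satisfies $1+\|\Delta\|_{Z_{t-1}}^2\le2(1+\|\Delta\|_Z^2)$. So $D_t^2\le2D_{Z_{t-1}}^2$, and Definition 3.3 gives

$$\sum_t\min\{1,\chi_t\}\le2d.\tag{1}$$

Each block that ends in a refresh contributes at least 1 to this sum.

(ii) If $w_t=1$, then $b_t(z_t)=13\sqrt{\iota\chi_t}$. If $w_t<1$, then $b_t(z_t)=13\beta\chi_t$. By (1) and the Cauchy–Schwarz inequality,

$$\sum_t\min\{1,b_t(z_t)\}\le13\sqrt{2dK\iota}+26d\beta\le45d\beta.$$

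(iii) Apply Hoeffding's lemma with parameter $1/32$, Ville's inequality and a union bound over the cover. Since $w_t\le1$, with probability at least $1-\delta$ every prefix $Z$ and every $u'$ in the cover satisfy

$$\sum_{t\in Z}w_t(u'-u)(z_t)\,\xi_t\le\tfrac1{16}\|u'-u\|_Z^2+32\iota .$$

Let $\Delta=\hat u-u$ and $X=\sqrt{1+\|\Delta\|_Z^2}$. Approximating $\hat u$ within $1/K$ gives

$$\sum_tw_t\Delta(z_t)\xi_t\le X^2/8+32\iota+5.$$

Each $D_t$ is computed from a prefix of $Z$, so $w_t|\Delta(z_t)|\le w_tD_t(z_t)X\le\sqrt\iota X/\beta$. Optimality of $\hat u$ now yields

$$X^2-1\le2\sum_tw_t\Delta(z_t)(\xi_t+c_t)\le X^2/4+64\iota+10+2\sqrt\iota X.$$

Since $2\sqrt\iota X\le X^2/4+4\iota$ and $\iota\ge1$, we get $X^2\le158\iota$. Hence $|\Delta|\le XD_Z\le b$. ∎

## B Decreasing Sequences Make Few Significant Drops

**Lemma B.1.** Let $u_1\ge\dots\ge u_{\tau+1}$ be members of $\mathcal F_h$ with $u_1-u_{\tau+1}\le1$. Let $\mathcal Z_1,\dots,\mathcal Z_\tau$ be multisets of points, of total size at most $K$. Suppose that, for some $\theta\ge2\sqrt K$,

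$$\sum_{z\in\mathcal Z_j}(u_j-u_{j+1})(z)\ge\theta\quad\text{for all }j,\qquad \sum_{j=1}^\tau\sum_{z\in\mathcal Z_j}(u_j-u_{\tau+1})(z)\le\Gamma.$$

Then $\tau^2\le128\,d\ell\,\Gamma/\theta$.

*Proof.* Assume $\tau\ge1$. Put $\Delta_j=u_j-u_{j+1}$, $e_j=u_j-u_{\tau+1}$ and $\lambda=4\Gamma/(\tau\theta)$. Since $e_j\ge\Delta_j\ge0$, we have $\lambda\ge4$.

*Finding points with a large relative drop.* At least half of the indices $j$ satisfy $\sum_{z\in\mathcal Z_j}e_j(z)\le2\Gamma/\tau$. For each such $j$, some $z_j\in\mathcal Z_j$ has

$$\Delta_j(z_j)\ge e_j(z_j)/\lambda+\theta/(2K),$$

because the right side sums to at most $\theta$ over $\mathcal Z_j$. In particular, $\Delta_j(z_j)\in[K^{-1/2},1]$. This range is covered by at most $\ell$ dyadic intervals. So there are $\epsilon\ge K^{-1/2}$ and a set $T$ of at least $\tau/(2\ell)$ such indices with $\Delta_j(z_j)\in[\epsilon,2\epsilon)$.

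*Later drops are small at earlier points.* For $i\in T$, telescoping gives

$$\sum_{j>i}\Delta_j(z_i)\le e_i(z_i)\le2\lambda\epsilon .$$

Keep each index of $T$ independently with probability $\pi=1/(4\lambda)$. Then discard each kept $j$ for which $\sum_{\text{kept }i<j}\Delta_j(z_i)>\epsilon$. By Markov's inequality, the expected number discarded is at most

$$\frac{\pi^2}\epsilon\sum_{i,j\in T,\ i<j}\Delta_j(z_i)\le2\lambda\pi^2|T|=\frac{\pi|T|}2.$$

Hence there is $T'\subseteq T$ with $|T'|\ge|T|/(8\lambda)$ such that $\sum_{i\in T',\,i<j}\Delta_j(z_i)\le\epsilon$ for all $j\in T'$.

*Applying the eluder condition.* Give the points $(z_j)_{j\in T'}$, in order, the weight $\epsilon^{-2}\le K$. The function $\Delta_j$ has squared weighted norm at most 1 on the points before $z_j$, and $\Delta_j(z_j)\ge\epsilon$. Each term in Definition 3.3 is therefore at least $1/2$, so $|T'|\le2d$. It follows that

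$$\tau\le2\ell\cdot8\lambda\cdot2d=128\,d\ell\,\Gamma/(\tau\theta).\qquad∎$$

## C Proof of Theorem 5.1

### C.1 Notation and Good Events

A superscript $k$ denotes the value used while episode $k$ is played. Let

$$V_h^k=\mathcal V_hf_h^k,\qquad W_h^k=\mathcal V_hg_h^k,$$

and let $\gamma_h^k$ be the gap of $\mathsf B_h$. These quantities, and $\mathcal V_{H+1}v_{H+1}^k$, are zero at step $H+1$. By construction, $0\le V_h^k\le W_h^k\le1$, and $V_h^k$ is nonincreasing in $k$.

An *epoch* of step $h$ is an interval of episodes between consecutive assignments to $g_h$. Step $H+1$ has a single epoch. Let $X_h^k=\min\{1,2b(z_h^k)\}$, where $b$ is the bonus published by $\mathrm{Fine}_h$ in episode $k$.

The definition of the gap gives the basic identity

$$\mathbb E\big[Y_h^k+\gamma_h^k\ \big|\ \text{history up to }A_h^k\big]=\mathcal V_hv_h^k(s_h^k).\tag{2}$$

It shows that both estimators fit Lemma A.2.

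- **Fine estimator.** During an epoch of step $h+1$, $\mathrm{Fine}_h$ has the fixed target $\mathcal T_hW_{h+1}^k\in\mathcal F_h$ and corruption $-\gamma_{h+1}^k$. Indeed, $I_{h+1}^k$ is independent of the transition. Given $z_h^k$ and $I_{h+1}^k=1$, the variable $r_h^k+Y_{h+1}^k+\gamma_{h+1}^k\in[0,3]$ has mean $\mathcal T_hW_{h+1}^k(z_h^k)$.
- **Coarse estimator.** $\mathrm{Coarse}_h$ has target $\bar Q_h^\star$ and corruption
$$(\mathcal V_{h+1}v_{h+1}^k-V_{h+1}^\star)(s_{h+1}^k)-\gamma_{h+1}^k.\tag{3}$$
Its noise is the sum of $r_h^k+V_{h+1}^\star(s_{h+1}^k)-\bar Q_h^\star(z_h^k)$ and $Y_{h+1}^k+\gamma_{h+1}^k-\mathcal V_{h+1}v_{h+1}^k(s_{h+1}^k)$. Each term has mean zero and lies in an interval of length 2.

For each $h\ge2$, we also use the following five sequences, all with values in $[-2,2]$. The means in the first two rows follow from (2).

| | Variable | Given history up to | Conditional mean |
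|---|---|---|---|
| M1 | $q\rho_h^k(Y_h^k+\gamma_h^k)$ | $s_h^k$ | $q(W_h^k-V_h^k)(s_h^k)$ |
| M2 | $(1-I_h^k)\big((f_h^k-\bar Q_h^\star)(z_h^k)+\gamma_h^k\big)$ | $s_h^k$ | at least $(1-q)(V_h^k-V_h^\star)(s_h^k)$ |
| M3 | $I_{h+1}^kX_h^k$ | $z_h^k$ | $qX_h^k$ |
| M4 | $(W_h^k-V_h^\star)(s_h^k)$ | $z_{h-1}^k$ | $\mathbb P_{h-1}(W_h^k-V_h^\star)(z_{h-1}^k)$ |
| M5 | $(W_h^k-V_h^k)(s_h^k)$ | $z_{h-1}^k$ | $\mathbb P_{h-1}(W_h^k-V_h^k)(z_{h-1}^k)$ |

Let $\mathcal E$ be the event that all of the following hold.

- $\sum_k\gamma_h^k\le C$ for every $h$.
- The conclusion of Lemma A.2(iii) holds for every run of every estimator.
- Over every interval of episodes, the sum of each of M1–M5 is within $C$ of the sum of its conditional means.

For the first item, Lemma A.1 applies because the rest of the system is an adaptive adversary for $\mathsf B_h$. The second item involves at most $H+HK$ runs that receive data or are used. For the third, the maximal Azuma inequality bounds all interval deviations of one sequence by $8\sqrt{2K\iota}\le C$, with probability at least $1-2\delta$. Therefore

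$$\Pr(\mathcal E^c)\le(2H+H+HK+10H)\delta\le1/(HK).$$

### C.2 Bound on the Overestimation

Call episode $k$ *optimistic* if $f_h^k\ge\bar Q_h^\star$ for all $h$.

**Lemma C.1.** On $\mathcal E$, suppose episodes $1,\dots,n$ are optimistic. Then for all $2\le h\le H+1$,

$$G_h:=\sum_{k\le n}(W_h^k-V_h^\star)(s_h^k)\le\Lambda-C.$$

*Proof.* All sums and epochs are restricted to $k\le n$. Let $m$ be the largest number of epochs among steps $2,\dots,H+1$. We bound $G_h$ in terms of $m$, and then $m$ in terms of $G_h$. Fix $2\le h\le H$.

**The snapshot stays close in value.** Let $\mathcal K$ be an epoch of step $h$, and let $S(\mathcal K)$ be the value of $S_h$ after its last episode. Since $|\rho_h^k|\le1/q$, M1 and the bound on the gaps give

$$\Big|S(\mathcal K)-\sum_{k\in\mathcal K}(W_h^k-V_h^k)(s_h^k)\Big|\le2C/q.\tag{4}$$

The test ensures $S(\mathcal K)\le\zeta+1/q$. Summing over epochs,

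$$\sum_k(W_h^k-V_h^k)(s_h^k)\le2\zeta m.\tag{5}$$

**Recursion over steps.** The corruption of $\mathrm{Fine}_h$ is at most $C$. By Lemma A.2(iii),

$$(f_h^k-\bar Q_h^\star)(z_h^k)\le X_h^k+\mathbb P_h(W_{h+1}^k-V_{h+1}^\star)(z_h^k).$$

Lemma A.2(ii), applied to each run, gives $\sum_kI_{h+1}^kX_h^k\le90dCm$. By M3, $\sum_kX_h^k\le(90dCm+C)/q$.

Now apply M2, dropping the factor $1-I_h^k$ by optimism, and then M4 at step $h+1$:

$$\begin{aligned}(1-q)\sum_k(V_h^k-V_h^\star)(s_h^k)&\le\sum_k(f_h^k-\bar Q_h^\star)(z_h^k)+2C\\&\le G_{h+1}+(90dCm+C)/q+3C\\&\le G_{h+1}+\zeta m.\end{aligned}$$

Together with (5), this gives $G_h\le(G_{h+1}+3\zeta m)/(1-q)$. Since $G_{H+1}=0$ and $(1-q)^H\ge1/2$, we obtain $G_h\le6H\zeta m$. Hence

$$G_h+C\le7H\zeta m.\tag{6}$$

**Counting epochs.** Let $\mathcal K_1,\dots,\mathcal K_\tau$ be the epochs of step $h$ that ended before episode $n$ with $S_h\ge\zeta$. By Lemma A.2(i), step $h$ has at most $1+2d+\tau$ epochs. Define

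$$u_j=\mathcal T_{h-1}W_h^k\quad(k\in\mathcal K_j),\qquad u_{\tau+1}=\mathcal T_{h-1}V_h^n .$$

These functions lie in $\mathcal F_{h-1}$ and are nonincreasing in $j$. Each snapshot is a copy of the current estimate, so $u_{j+1}\le\mathcal T_{h-1}V_h^k$ for every $k\in\mathcal K_j$. By M5 and (4),

$$\sum_{k\in\mathcal K_j}(u_j-u_{j+1})(z_{h-1}^k)\ge\sum_{k\in\mathcal K_j}\mathbb P_{h-1}(W_h^k-V_h^k)(z_{h-1}^k)\ge\zeta-\frac{2C}q-C\ge\frac\zeta2 .$$

By optimism, M4 and (6),

$$\sum_j\sum_{k\in\mathcal K_j}(u_j-u_{\tau+1})(z_{h-1}^k)\le\sum_k\mathbb P_{h-1}(W_h^k-V_h^\star)(z_{h-1}^k)\le7H\zeta m.$$

Lemma B.1 with $\theta=\zeta/2$ gives $\tau^2\le1792\,d\ell Hm$. By the AM–GM inequality, $\tau\le m/2+896\,d\ell H$. This holds for every $h$, so

$$m\le1+2d+m/2+896\,d\ell H.$$

Thus $m\le1800\,d\ell H$, and (6) gives $G_h+C\le\Lambda$. ∎

### C.3 Optimism

**Lemma C.2.** On $\mathcal E$, every episode is optimistic, and the total corruption of each coarse estimator is at most $\Lambda$.

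*Proof.* Suppose episodes $1,\dots,n$ are optimistic, where $n\ge0$. In these episodes, $V_{h+1}^\star\le\mathcal V_{h+1}v_{h+1}^k\le W_{h+1}^k$. By (3) and Lemma C.1, the corruption received so far by $\mathrm{Coarse}_h$ is at most $G_{h+1}+C\le\Lambda$. Its output in episode $n+1$ is therefore at least $\bar Q_h^\star$.

We now argue backward in $h$ within episode $n+1$. If $f_{h+1}^{n+1}\ge\bar Q_{h+1}^\star$, or if $h=H$, then $W_{h+1}^{n+1}\ge V_{h+1}^\star$. The output of $\mathrm{Fine}_h$ is then at least $\mathcal T_hW_{h+1}^{n+1}\ge\bar Q_h^\star$. All three terms of the minimum defining $f_h^{n+1}$ are thus at least $\bar Q_h^\star$. Induction on $n$ completes the proof. ∎

### C.4 Bounding the Regret

By the Bellman equation and (2),

$$\begin{aligned}\mathrm{Regret}(K)&=\mathbb E\sum_{k,h}\big[V_h^\star(s_h^k)-\bar Q_h^\star(z_h^k)\big]\\&=\mathbb E\sum_{k,h}\Big[(V_h^\star-\mathcal V_hv_h^k)(s_h^k)+\gamma_h^k+(v_h^k-\bar Q_h^\star)(z_h^k)\Big].\end{aligned}$$

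Each summand is at most 3, so $\mathcal E^c$ contributes at most 3.

On $\mathcal E$, the first term is nonpositive by Lemma C.2, and the second sums to at most $HC$. For the third, recall that the snapshot is replaced after every refresh of $\mathrm{Coarse}_h$. Hence $v_h^k\le g_h^k\le U(\mathrm{Coarse}_h)$ in every episode. Lemmas C.2 and A.2 give $\sum_k(v_h^k-\bar Q_h^\star)(z_h^k)\le90d\Lambda$. Therefore

$$\mathrm{Regret}(K)\le HC+90dH\Lambda+3=O\big(d^3H^4\ell^2(R+\sqrt{K\iota})\big).\qquad∎$$

## D Proofs of the Corollaries

### D.1 Proof of Corollary 5.2

Theorem 5.1 shows that (a) implies (b). For the converse, take $H=1$, states $s=(x,v)\in\mathcal X\times[0,1]^{\mathcal I}$, and reward $r_1(s,a)=v(a)$. With adversarial initial states, this is exactly the one-step problem. Send every transition to one fixed state. Assumption 3.2 then holds with $\mathcal F_1=\{r_1+c:c\in[0,1]\}$, for which $d=O(\log 2K)$ and $\mathcal N\le K+1$. ∎

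### D.2 Proof of Corollary 5.3

**Part (a).** Consider a contextual bandit with $|\mathcal A|$ actions, adaptive contexts, and mean rewards in a finite class of size $|\mathcal C|$. Theorem 1 of Foster and Rakhlin (2020), with the aggregating algorithm as its oracle, bounds the regret by

$$4\sqrt{2|\mathcal A|K\log|\mathcal C|}+8\sqrt{|\mathcal A|K\log(2/\delta')}$$

with probability at least $1-\delta'$. Apply it with context $(x,v)$, reward $v(a)$ and $\delta'=1/K$.

**Part (b).** Here $A$ denotes the offered items other than $a_0$, and $\|y\|_A^2=\sum_{a\in A}y_a^2$. We suppress the context and write $w^\star$ for the true attractions.

*Estimation.* Run exponential weights on $\mathcal G$ with rate $\eta=1/(8(M+1))$ and losses

$$L_t(w)=\sum_{a\in A_t}\big(w_a^2\,\mathbf 1\{a_t=a_0\}-2w_a\mathbf 1\{a_t=a\}\big).$$

Let $X=L_t(w)-L_t(w^\star)$, and let $p_0\ge1/(M+1)$ be the probability of $a_0$. Item $a$ has probability $p_0w_a^\star$. Conditionally on $A_t$, direct calculation gives

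$$\mathbb EX=p_0\|w-w^\star\|_{A_t}^2,\qquad \mathbb EX^2\le4(M+1)\,\mathbb EX,\qquad |X|\le M+1 .$$

Hence $\mathbb Ee^{-\eta X}\le1-\frac\eta2\mathbb EX$. The potential $\log\sum_w\exp\big(-\eta\sum_t(L_t(w)-L_t(w^\star))\big)$ starts at $\log|\mathcal G|$ and is never negative. Let $\hat w_t$ be the mean of $w$ under the current weights. Jensen's inequality yields

$$\mathbb E\sum_t\|\hat w_t-w^\star\|_{A_t}^2\le16(M+1)^2\log|\mathcal G|.\tag{7}$$

*Exploration.* We use inverse gap weighting (Abe and Long, 1999), with a parameter $\mu>0$. Let $\hat\gamma(A)$ be the gap of $A$ under $\hat w_t$. For each item $a$ that can be offered, let $A_a$ minimize $\hat\gamma$ among the assortments containing $a$. Assign probability $\pi_a=1/(N+\mu\hat\gamma(A_a))$ to $A_a$, and the remaining probability to an assortment with $\hat\gamma=0$. Then $\mathbb E\hat\gamma(A_t)\le N/\mu$.

Let $\varepsilon=\hat w_t-w^\star$, and let $A^\star$ be an optimal assortment. The expected value of an assortment is 1-Lipschitz in each attraction, so

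$$\gamma_t\le\hat\gamma(A_t)-\hat\gamma(A^\star)+\sum_{a\in A_t}|\varepsilon_a|+\sum_{a\in A^\star}|\varepsilon_a| .$$

Use $|\varepsilon_a|\le c\,\varepsilon_a^2/4+1/c$, with $c=M\mu$ in the first sum and $c=M\mu\pi_a$ in the second. We have $\sum_a\pi_a\varepsilon_a^2\le\mathbb E\|\varepsilon\|_{A_t}^2$, and $\hat\gamma(A_a)\le\hat\gamma(A^\star)$ for $a\in A^\star$. Thus

$$\mathbb E\gamma_t\le3N/\mu+\tfrac12M\mu\,\mathbb E\|\varepsilon\|_{A_t}^2 .$$

Summing over $t$, applying (7) and optimizing $\mu$ proves the claim.

**Nets.** Couple a run under $p$ with a run under its nearest net element. They differ with probability at most $1/K$. When they agree, their gaps differ by at most $2K^{-2}$ per round. ∎

## E Proof of Theorem 5.4

**Construction.** Let $L=H/2$. The states, which also serve as contexts, are a hub, $J$ doors and an absorbing exit. The assortments are indexed by $A\in\{0,\dots,n\}$. Each contains $a_0$, the items $1,\dots,J$, and its own decoy item, which is never picked.

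At the hub and the exit, assortment $A$ makes the user pick item $1+(A\bmod J)$. At a door, the user picks $a_0$ with probability $1/L$ and item 1 otherwise. The only exception is one *secret* pair (door, assortment) in $[J]\times[n]$, at which the user always picks item 1. The class $\mathcal C$ has one model for each secret.

Episodes start at the hub, where item $j$ leads to door $j$. At a door, item 1 leads back to the hub. All other transitions lead to the exit. The only reward is 1, paid when item 1 is picked at a door at step $H$.

**The one-step regret is at most $n$.** At the hub and the exit, the model is known. At a door with $v(a_0)>v(1)$, assortment 0 is optimal. Otherwise, offer the first assortment in $[n]$ that has never produced $a_0$ at this door, or assortment 0 if none remains. The gap is then positive only at the secret door. There it is at most $1/L$, the probability that the round eliminates an assortment. At most $n$ assortments are eliminated at that door.

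**The long-term regret is large.** Draw independent uniform secrets for the $L$ even steps. The optimal value is 1, so the regret is the expected number of episodes that reach the exit. Let $X$ count these among the first $K_0=\lfloor LJn/12\rfloor$ episodes. Note that $4L\le K_0\le K$.

Fix an even step and condition on the other secrets. Let $T_i$ be the number of times pair $i$ is tried at this step in these episodes. Write $\Pr_i$ for the law with secret $i$, and $\Pr_0$ for the law with no secret at this step. The event $\{T_i\ge L\}$ is decided after at most $L-1$ outcomes of pair $i$ have been seen. Hence

$$\Pr\nolimits_i(T_i\ge L)\le(1-1/L)^{-(L-1)}\Pr\nolimits_0(T_i\ge L)\le e\Pr\nolimits_0(T_i\ge L).$$

Moreover, $\sum_i\Pr_0(T_i\ge L)\le K_0/L$. So the secret is tried at least $L$ times with probability at most $eK_0/(LJn)<1/4$. Its expected number of tries is therefore at most $L+K_0/4\le K_0/2$.

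At least $K_0-X$ episodes reach a door at this step. The expected number of wrong tries is thus at least $K_0/2-\mathbb EX$, and each causes an exit with probability $1/L$. Summing over the $L$ even steps gives $\mathbb EX\ge K_0/2-\mathbb EX$. Hence

$$\mathbb EX\ge K_0/4\ge JHn/192,$$

and some choice of secrets attains this bound. ∎
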